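# Learning Rates at the Stability Threshold: Constant Tangent Kernel and Arbitrary Predictions in Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The Neural Tangent Kernel (NTK) of a wide artificial neural network (ANN) stays constant during training, and this is commonly taken to mean that least-squares training ends at kernel regression. That conclusion holds for learning-rate schedules with divergent sum that stay uniformly below the threshold $2/\lambda$, where $\lambda$ is the top eigenvalue of the NTK. We prove that at the threshold it fails completely.

Fix an arbitrarily small interval around $2/\lambda$, a generic training set with positively correlated inputs, and a generic test set of any finite size. For any prescribed test values, some schedule within the interval makes full-batch gradient descent on a wide ANN converge to a function that fits the training labels and takes exactly these values. Only the first $O(\log n)$ learning rates are modulated, where $n$ is the width. The NTK stays asymptotically constant throughout training. If only the signs of the predictions are prescribed, the schedule can be computed before training, using a single number that depends on the labels and the initialization.

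The results hold at any depth, for nonlinearities such as tanh, GELU and SiLU.

## 1 Introduction

An overparametrized ANN can fit its training data in many ways, and a central problem is to determine which one gradient descent selects. Jacot, Gabriel and Hongler [1] answered this in the infinite-width limit: the NTK is constant during training, and for a least-squares cost it determines the learned function outside the training set by kernel regression. The result has been extended to discrete steps [2] and explained by the near-linearity of wide networks [3, 4]. In this picture the learning rates affect only the speed of training. All schedules under which the linearized network fits the data lead to the same function.

Large learning rates are known to break this picture by changing the kernel. Above the threshold $2/\lambda$, the loss can spike and the NTK can change by an amount of order one [5]. Repeated spikes have been linked to feature learning [6], and training at the edge of stability regulates the curvature of the cost [7, 8]. In matrix factorization, near-critical steps make the selected minimizer depend chaotically on the initialization [9]. It is also known that higher-order Taylor terms of a wide network can matter even when each neuron moves little [10].

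The constancy theorem of [1] is stated for an arbitrary time-dependent *training direction*, which invites one to view training as a control system. Earlier work has used the examples [11], the labels [12] or the order of the data [13] as controls. We leave all of these untouched and keep one scalar control, the learning rate of full-batch gradient descent. How much of the learned function does it determine, if it may vary only slightly and the NTK must remain constant?

### 1.1 Contribution

We work with the networks and the infinite-width limit of [1].

- We show that schedules confined to any neighborhood of $2/\lambda$ produce arbitrary predictions on a generic test set of any size, with zero final training loss and an asymptotically constant NTK (Theorem 1). The size of the test set is not limited by that of the training set. A constant NTK therefore does not determine what an ANN learns.
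- The location of the window is sharp: uniformly below $2/\lambda$, every schedule with divergent sum yields kernel regression (Proposition 2).
- Any classification of the test set can be obtained by a schedule computed in advance, without access to the weights (Theorem 2).
- The mechanism is a sequence of controlled loss spikes. Each is too small to move the NTK, but their combined effects on the network function have unbounded rank.

To our knowledge, no earlier result shows that learning rates alone can prescribe the predictions of a network.

## 2 Neural networks

We consider fully connected ANNs with widths $n_0,\dots,n_{L-1}$ and $n_L=1$:
$$
h^{(1)}(x)=\tfrac1{\sqrt{n_0}}W^{(0)}x+\beta b^{(0)},\qquad h^{(\ell+1)}(x)=\tfrac1{\sqrt{n_\ell}}W^{(\ell)}\sigma(h^{(\ell)}(x))+\beta b^{(\ell)},\qquad f_\theta=h^{(L)}.
$$
All parameters $\theta$ are trained, starting from iid $\mathcal N(0,1)$ values. We assume that $\sigma$ is real-analytic and not linear, that each of its derivatives of order at least one is bounded, and that
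$$
\sigma(0)=0<\sigma'(0),\qquad \sigma'(z)\ge|\sigma'(-z)|\quad\text{for } z\ge0. \tag{1}
$$
Examples are tanh, erf, arctan, GELU, SiLU and softplus minus $\log 2$.

Write $n=n_{L-1}$. As in [1], the widths tend to infinity sequentially. An event holds *with high probability* if
$$
\lim_{n\to\infty}\ \liminf_{n_{L-2}\to\infty}\cdots\liminf_{n_1\to\infty}\mathbb P(\text{event})=1 .
$$

We use Proposition 1 and Theorem 1 of [1], which say the following. For fixed $n_\ell$, as the lower widths grow, the coordinates of $h^{(\ell)}$ at initialization converge in law to iid centered Gaussian processes of covariance $\Sigma^{(\ell)}$. Moreover, $\nabla_\theta h_i^{(\ell)}(x)\cdot\nabla_\theta h_j^{(\ell)}(x')\to\delta_{ij}\Theta_\infty^{(\ell)}(x,x')$ in probability. Here $\Sigma^{(1)}(x,x')=\Theta^{(1)}_\infty(x,x')=x^Tx'/n_0+\beta^2$ and, for $h\sim\mathcal N(0,\Sigma^{(\ell)})$,
$$
\begin{aligned}
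\Sigma^{(\ell+1)}(x,x')&=\mathbb E[\sigma(h(x))\sigma(h(x'))]+\beta^2,\\
\Theta_\infty^{(\ell+1)}(x,x')&=\Theta_\infty^{(\ell)}(x,x')\,\mathbb E[\sigma'(h(x))\sigma'(h(x'))]+\Sigma^{(\ell+1)}(x,x').
\end{aligned}
$$

The training inputs are $x_1,\dots,x_N$, with labels $y\in\mathbb R^N$. Throughout, $n_0\ge3$, and either $L\ge3$, or $L=2$ and $N<n_0$. We take the data in the connected open set
$$
\mathcal D=\{(\beta,x_1,\dots,x_N):\ \beta>0,\ \text{the } x_i \text{ are distinct},\ \Sigma^{(1)}(x_i,x_j)>0\text{ for all } i,j\}.
$$
The last condition holds for inputs with nonnegative coordinates, such as images, and for inputs of norm less than $\beta\sqrt{n_0}$.

**Lemma 1.** *For $\ell\ge2$, the Gram matrix of $\Sigma^{(\ell)}$ on distinct inputs is positive definite. On $\mathcal D$, the matrix $\Theta=(\Theta_\infty^{(L)}(x_i,x_j))_{ij}$ is positive definite and has positive entries.*

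By the Perron–Frobenius theorem, the top eigenvalue $\lambda$ of $\Theta$ is simple. Let $e$ be its positive unit eigenvector. A *schedule* is a sequence of learning rates $\eta_t>0$, and training means
$$
\theta_{t+1}=\theta_t-\eta_t\nabla_\theta\,\tfrac12\sum_{i=1}^N(f_{\theta_t}(x_i)-y_i)^2 .
$$

## 3 Training directions

A step in the direction $w\in\mathbb R^N$ is the map
$$
\theta\mapsto\theta^w=\theta+\sqrt n\sum_iw_i\nabla f_\theta(x_i).
$$
Gradient descent corresponds to $w_t=-\eta_tr_t$, where $r_t=n^{-1/2}(f_{\theta_t}(x_i)-y_i)_i$. The NTK describes the effect of such steps to first order. We need a description to an arbitrary order $k$, in the spirit of [14], that is uniform over all sequences of directions.

Set $\Sigma=\Sigma^{(L-1)}$ and $\Lambda=\Theta_\infty^{(L-1)}$. Fix a finite set of inputs $\mathcal X$ containing the $x_i$. We represent a neuron of the last hidden layer by $\omega=(a,b,(h(x))_{x\in\mathcal X})$: its output weight, the rescaled change of the output bias, and its preactivations. Its contribution to the output is $\phi_x(\omega)=a\sigma(h(x))+b$. A step acts on it by the map $T_w$ given by
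$$
a\mapsto a+\sum_iw_i\sigma(h(x_i)),\qquad b\mapsto b+\beta^2\sum_iw_i,\qquad h(x)\mapsto h(x)+a\sum_iw_i\Lambda(x,x_i)\sigma'(h(x_i)).
$$
Initially $b=0$, and $a\sim\mathcal N(0,1)$ and $h\sim\mathcal N(0,\Sigma)$ are independent. The Taylor expansion $\phi\circ T_w\sim\phi+\sum_{\alpha\ne0}w^\alpha D_\alpha\phi$ defines differential operators $D_\alpha$, indexed by $\alpha\in\mathbb N^N\setminus\{0\}$.

Let $\mathbb A$ be the free associative algebra on letters $[\alpha]$ of degree $|\alpha|$, modulo words of degree greater than $k$. Let $\delta_\nu$ be the automorphism that multiplies the part of degree $j$ by $\nu^j$. Put
$$
E(w)=1+\sum_{\alpha\neq0} w^\alpha[\alpha].
$$
The *signature* of $w_0,\dots,w_{t-1}$ is $s=E(w_0)\cdots E(w_{t-1})$, the iterated-sums signature of [15]. It lies in the finite-dimensional affine space $G$ of elements with constant term 1. Define linear forms on $\mathbb A$ by
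$$
F_x([\alpha_1]\cdots[\alpha_q])=\mathbb E[D_{\alpha_1}\cdots D_{\alpha_q}\phi_x(\omega)].
$$

**Proposition 1.** *Fix $k\ge1$ and $\mathcal X$. There is a constant $C$ such that, with high probability, the following holds for all $t$ and all directions $w_0,\dots,w_{t-1},w$ of total length $\Gamma=|w_0|+\dots+|w_{t-1}|+|w|\le1$. If $\theta$ and $s$ are the parameters and the signature after the first $t$ steps, then for $x,x'\in\mathcal X$,*
$$
|n^{-1/2}f_\theta(x)-F_x(s)|\le C\Gamma^{k+1}+n^{-1/3}, \tag{2}
$$
$$
|\nabla f_{\theta^w}(x)\cdot\nabla f_\theta(x_i)-\partial_{w_i}F_x(sE(w))|\le C\Gamma^{k}+n^{-1/3}, \tag{3}
$$
$$
|\nabla f_{\theta^w}(x)\cdot\nabla f_\theta(x')-\Theta_\infty^{(L)}(x,x')|\le C\Gamma+n^{-1/3}. \tag{4}
$$

Integrating along a step gives the exact identity
$$
r_{t+1}=r_t+\hat K_tw_t,\qquad(\hat K_t)_{ij}=\int_0^1\nabla f_{\theta_t^{\tau w_t}}(x_i)\cdot\nabla f_{\theta_t}(x_j)\,d\tau. \tag{5}
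$$
By (3), $\hat K_t$ is approximated by $K(s_t,w_t)$, where $K$ is the polynomial
$$
K(s,w)_{ij}=\int_0^1\big(\partial_jF_{x_i}(sE(\cdot))\big)(\tau w)\,d\tau .
$$
The recursion for $\Theta^{(L)}_\infty$ gives $K(1,0)=\Theta$.

The reflection $(a,b,h)\mapsto(-a,-b,h)$ preserves the initial law, reverses the sign of $\phi_x$, and conjugates $T_w$ to $T_{-w}$. Hence
$$
F_x(\delta_{-1}s)=-F_x(s),\qquad K(\delta_{-1}s,-w)=K(s,w). \tag{6}
$$

## 4 Learning-rate schedules

### 4.1 Below the threshold

The following is a routine variant of the results of [1, 2], included for comparison. Write $f_0=(f_{\theta_0}(x_i))_i$.

**Proposition 2.** *Let $\bar\eta<2/\lambda$ and $x\in\mathbb R^{n_0}$. With high probability, for every schedule with $\eta_t\le\bar\eta$ and $\sum_t\eta_t=\infty$, the parameters converge and*
$$
\Big|f_{\theta_\infty}(x)-f_{\theta_0}(x)-\sum_i\Theta^{(L)}_\infty(x,x_i)\big(\Theta^{-1}(y-f_0)\big)_i\Big|\le n^{-1/4}.
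$$

### 4.2 At the threshold

Our first key result is that nothing remains of this formula once the learning rates may cross $2/\lambda$ by any amount.

**Theorem 1.** *Let $m\ge1$. For Lebesgue-almost every $(\beta,x_1,\dots,x_N)\in\mathcal D$ and almost all test inputs $x'_1,\dots,x'_m\in\mathbb R^{n_0}$, the following holds. For every open interval $I$ containing $2/\lambda$ there are $c,C>0$ such that, for any labels $y$ and any finite set of inputs $\mathcal X$, with high probability every $y'\in\mathbb R^m$ with $|y'|\le n^{1/3}$ admits a schedule with these properties:*

1. *All $\eta_t$ lie in $I$, and $\eta_t$ is constant for $t\ge C\log n$.*
2. *The parameters converge, with $f_{\theta_\infty}(x_i)=y_i$ for all $i$ and $f_{\theta_\infty}(x'_j)=y'_j$ for all $j$.*
3. *For all $t\geq 0$ and $x,x'\in\mathcal X$, we have $|\nabla f_{\theta_t}(x)\cdot\nabla f_{\theta_t}(x')-\Theta^{(L)}_\infty(x,x')|\le n^{-c}$.*

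ANNs can fit random labels when they are trained on them [16]. By Theorem 1, they can also fit random labels on a held-out set that never enters a gradient, through tuning of the schedule alone.

Our second key result shows that this does not rely on knowing the weights.

**Theorem 2.** *In the setting of Theorem 1, there is a deterministic rule, depending on $\sigma$, $L$, $\beta$, the inputs and $I$, which computes a schedule from $n$, $y'$ and the single number $e^T(f_0-y)$. With high probability, for all $|y'|\le n^{1/3}$, this schedule has properties 1–3, except that the equalities on the test set are replaced by $|f_{\theta_\infty}(x'_j)-y'_j|\le n^{1/3-c}$.*

Taking $y'_j=\pm n^{1/3}/\sqrt m$ gives each of the $2^m$ classifications of the test set.

**Remark 1.** Theorem 2 of [1] assumes that the integrated norm of the training direction stays bounded. It concludes both that the NTK is constant and that the network follows kernel gradient descent. For our schedules this integrated norm has order $n^{1/2-1/(6k)}$, with $k$ depending on $m$, and the loss transiently reaches order $n^{1-1/(3k)}$. In this range the first conclusion survives and the second does not.

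## 5 Spikes

Near the threshold, the residual along $e$ changes sign at each step, and the learning rate decides whether it grows or shrinks. The other components contract relative to it. Call $\kappa\in(0,1)$ *admissible* if there is $\vartheta<1$ such that
$$
|1-(1+\mu)\lambda'/\lambda|\le\vartheta\mu\quad\text{for all }\mu\in[1-\kappa,1+\kappa]\text{ and all eigenvalues }\lambda'\ne\lambda\text{ of }\Theta. \tag{7}
$$
Since $0<\lambda'<\lambda$, all small $\kappa$ are admissible, uniformly on compact subsets of $\mathcal D$.

A *profile* is a sequence $(\gamma_t)_{t\in\mathbb Z}$ of nonzero reals whose ratios $\mu_t=-\gamma_{t+1}/\gamma_t$ lie in $(1-\kappa,1+\kappa)$, equal $1+\kappa/2$ for $t\ll0$, and equal $1-\kappa/2$ for $t\gg0$. A *spike* is an idealized training run in which $e^Tr_t=\epsilon\gamma_t$. Writing $r_t=\epsilon\gamma_tz_t$ and starting from $s\in G$, its equations are
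$$
e^Tz_t=1,\qquad-\mu_tz_{t+1}=z_t-\eta_tK(s_t,w_t)z_t, \tag{8}
$$
where $w_t=-\epsilon\gamma_t\eta_tz_t$ and $s_t=s\prod_{t'<t}E(w_{t'})$. Products are ordered by increasing time.

**Proposition 3.** *Let $\kappa$ be admissible. For $(\epsilon,s)$ near $(0,1)$, the system (8) has a unique solution $(z_t,\eta_t)_t$ near $(e,(1+\mu_t)/\lambda)_t$ in $\ell^\infty$. The solution and the map*
$$
R_\gamma(\epsilon,s)=s\prod_{t\in\mathbb Z}E(w_t)
$$
*are jointly analytic in $\epsilon$, $s$, $e$ and the coefficients of $K$. Moreover, $R_\gamma(0,s)=s$ and $R_\gamma(-\epsilon,\delta_{-1}s)=\delta_{-1}R_\gamma(\epsilon,s)$.*

The pullback by $R_\gamma(\epsilon,\cdot)$ is multiplicative, so its formal logarithm is a series of vector fields $X_{\gamma,j}$ on $G$:
$$
\psi(R_\gamma(\epsilon,\cdot))\sim\exp\Big(\sum_{j\ge1}\epsilon^jX_{\gamma,j}\Big)\psi .
$$
Let $F_{\rm test}=(F_{x'_1},\dots,F_{x'_m})$. The main difficulty is to show that spikes have enough independent effects, although they all excite the same eigenvector.

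**Proposition 4.** *For every $m$ there is a $k$ such that, for almost all data in $\mathcal D$ and almost all test inputs, there are arbitrarily small $\kappa$ for which the vectors $F_{\rm test}(X_{\gamma,j}(1))$, with $\gamma$ a profile and $j\le k$, span $\mathbb R^m$.*

These effects occur at different orders in $\epsilon$, and a spike cannot be run backwards. The symmetry (6) nevertheless allows the unwanted lower orders to be cancelled.

**Proposition 5.** *Suppose the vectors of Proposition 4 span $\mathbb R^m$. Then there are profiles $\gamma^1,\dots,\gamma^J$, a radius $v_0>0$, and continuous nonvanishing functions $\tau_i(v,\epsilon)$ on $\{|v|\le v_0\}\times[0,1]$ such that the signatures $s^0=1$ and $s^i=R_{\gamma^i}(\epsilon\tau_i(v,\epsilon),s^{i-1})$ satisfy*
$$
F_{\rm test}(s^J)=\epsilon^kv+O(\epsilon^{k+1})\qquad\text{as }\epsilon\to0,\text{ uniformly in } v.
$$

We will take $\epsilon$ of order $n^{-1/(6k)}$. The NTK then moves by $O(\epsilon)$, which tends to zero, while the network function moves by $\sqrt n\,\epsilon^kv$, which can have order $n^{1/3}$.

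## 6 Conclusion

Below the stability threshold, the function learned by a wide ANN does not depend on the learning-rate schedule. In every neighborhood of the threshold, the schedule can prescribe its values on arbitrarily many test points. The limiting NTK and the final training loss are the same in both cases, so an account of generalization that covers such learning rates must use more than these two objects.

Our schedules are designed for their targets, and the results say nothing about typical schedules. We have not estimated the width required for a given $m$. The proofs do not cover ReLU or hidden widths that grow at the same rate. It also remains open whether, for rich enough training sets, schedules can approximate every continuous interpolant uniformly on compact sets.

## A Appendix

### A.1 Positivity and Regularity of the Kernels

**Proof of Lemma 1.** Positive definiteness is known [1, 17]. We recall a short argument.

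If $(c_i)$ is a null vector of the Gram matrix of $\Sigma^{(2)}$, then $\sum_ic_i\sigma(W^Tx_i+b)=0$ for all $W$ and $b$. Choose $v$ with distinct values $v^Tx_i$. Differentiating $j$ times in the direction $v$ at $W=0$ gives $\sigma^{(j)}(b)\sum_ic_i(v^Tx_i)^j=0$. As $\sigma$ is Lipschitz and not linear, it is not a polynomial, so the Vandermonde determinant gives $c=0$.

For higher layers the preactivations form a nondegenerate Gaussian vector, by induction. A null vector then satisfies $\sum_ic_i\sigma(z_i)=0$ for all $(z_i)$, and so vanishes. Finally, $\Theta^{(L)}_\infty-\Sigma^{(L)}$ is positive semidefinite.

For the entries, note that by (1) both $\psi=\sigma$ and $\psi=\sigma'$ have even and odd parts $\psi_+,\psi_-$ that are nonnegative on $[0,\infty)$. For a centered Gaussian pair $(U,V)$ with nonnegative covariance,
$$
\mathbb E[\psi(U)\psi(V)]=\mathbb E[\psi_+(U)\psi_+(V)]+\mathbb E[\psi_-(U)\psi_-(V)]\ge0 .
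$$
The last expectation is nonnegative because, given $|U|$ and $|V|$, equal signs are at least as likely as opposite ones. Induction on the layers concludes the proof. ∎

We also record how the coefficients of $F_x$ depend on the data. They are polynomials in $\beta$, in values of $\Lambda$, and in Gaussian expectations of products of derivatives of $\sigma$ at $h(x),h(x_1),\dots,h(x_N)$. They are therefore continuous in $(\beta,x_1,\dots,x_N,x)$ everywhere, including at $\beta=0$ and at coinciding inputs.

A Gaussian expectation of a polynomially bounded function is analytic in a nondegenerate covariance, as one sees from the density. Call a point of $\mathcal D\times(\mathbb R^{n_0})^m$ *regular* in the following cases:

- for $L\ge3$, if no test input equals a training input;
- for $L=2$, if $x_1,\dots,x_N,x'_j$ are affinely independent for each $j$.

At regular points all the covariances involved are nondegenerate. For $L\ge3$ this follows from Lemma 1, because the first layer enters only through one or two distinct inputs at a time. Thus the coefficients of $K$ and $F_{\rm test}$, and the vector $e$, are analytic at regular points. The other points lie in an algebraic set of codimension at least two. For $L=2$ its codimension is $n_0-N+1$.

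### A.2 Asymptotics along Arbitrary Directions

**Proof of Proposition 1.**

**1. The lower layers are linear.** Fix $n_\ell$ and a ball of fixed radius around the initial parameters. We claim that the variation of $\nabla h^{(\ell)}(x)$ over this ball tends to zero in probability as the lower widths grow (compare [2, 4]). For $\ell=1$ the gradient is constant.

Suppose the claim holds for $h=h^{(\ell)}(x)$. By the limit recalled in Section 2, the operator norm of $\nabla h$ is asymptotically bounded independently of $n_\ell$. So $h$ moves by $O(1)$ in Euclidean norm over the ball. A coordinate of $h^{(\ell+1)}(x)$ with incoming weights $W$ has gradient
$$
\big(n_\ell^{-1/2}\sigma(h),\ \beta,\ n_\ell^{-1/2}(\nabla h)^T(W\odot\sigma'(h))\big).
$$
After the lower limits are taken, its variation is $O(n_\ell^{-1/2}(1+\|W(0)\|_\infty))$. This tends to zero as $n_\ell\to\infty$, which proves the claim.

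**2. Reduction to independent neurons.** Fix $n$. Let $\omega_j=(a_j,b,h_j)$ be the neurons of the last hidden layer, with $b=\beta n^{-1/2}(b^{(L-1)}-b^{(L-1)}(0))$. In this step, $o(1)$ refers to the limit of the lower widths, and we work on an event where the initial $\omega_j$ are bounded.

A step in the direction $w$ moves the lower parameters by $\sum_{i,j}w_ia_j\sigma'(h_j(x_i))\nabla h_j(x_i)$. As long as they stay in a fixed ball, Step 1 and the limit $\nabla h_j(x)\cdot\nabla h_{j'}(x')\to\delta_{jj'}\Lambda(x,x')$ show that $\omega_j$ is sent to $T_w\omega_j+o(1)|w|$.

We have $|T_w\omega-\omega|\le C|w|(1+|\omega|)$ and $\Gamma\le1$. Grönwall's lemma therefore bounds the neurons, and then the total displacement of the lower parameters, independently of the radius of the ball. Choosing the radius large, the ball is never left. A second application of Grönwall's lemma shows that the neurons follow the maps $T_w$ up to $o(1)$, uniformly over all sequences of directions.

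With $\tilde\omega_j=T_w\omega_j$, we obtain
$$
n^{-1/2}f_\theta(x)=\frac1n\sum_j\phi_x(\omega_j)+\beta n^{-1/2}b^{(L-1)}(0),
$$
$$
\nabla f_{\theta^w}(x)\cdot\nabla f_\theta(x')=\frac1n\sum_j\Big[\beta^2+\sigma(\tilde h_j(x))\sigma(h_j(x'))+\Lambda(x,x')\tilde a_ja_j\sigma'(\tilde h_j(x))\sigma'(h_j(x'))\Big]+o(1).
$$
For $x'=x_i$, the bracket equals $\partial_{w_i}\phi_x(T_w\omega_j)$.

**3. Taylor expansion.** Multiply all directions by $\tau/\Gamma$, with $\tau\in[0,1]$, and follow one neuron started at $\omega$. It stays within distance $C(1+|\omega|)$ of the origin. There, all derivatives of the vector fields defining $T_w$ are $O(1+|\omega|)$.

The $j$-th derivative of the neuron with respect to $\tau$ solves a linear recursion whose source is polynomial in the lower derivatives. By induction and Grönwall's lemma, it is at most $C_je^{C_j|\omega|}$, whatever the number of steps. The same bound holds for the $\tau$-derivatives of $\phi_x$ and of the bracket above.

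Apply Taylor's formula at $\tau=\Gamma$. Use order $k$ for $\phi_x$, and orders $k-1$ and $0$ for the bracket. The remainders are at most $C_*e^{C_*|\omega|}$ times $\Gamma^{k+1}$, $\Gamma^k$ and $\Gamma$, respectively. The Taylor polynomials have expectations $F_x(s)$, $\partial_{w_i}F_x(sE(w))$ and $\Theta^{(L)}_\infty(x,x')$. They are combinations of finitely many fixed, polynomially bounded functions of $\omega$. Their coefficients are uniformly bounded because $\Gamma\le1$.

For iid Gaussian neurons, Chebyshev's inequality shows that, with probability tending to one, the empirical means of these functions are at distance less than $n^{-2/5}$ from their expectations. Likewise, the empirical mean of $e^{C_*|\omega|}$ is below a constant, and $|b^{(L-1)}(0)|<n^{1/10}$. These conditions define an open event, so it also has high probability for the network. On this event the initial neurons are bounded for fixed $n$, and Step 2 gives (2)–(4). ∎

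**Proof of Proposition 2.** There is $c_0>0$ with $\|\mathrm{Id}-\eta\Theta\|\le1-2c_0\eta$ for all $0<\eta\le\bar\eta$. With high probability $|r_0|\le n^{-1/2}\log n$. By (4), (5) and induction,
$$
|r_{t+1}|\le(1-c_0\eta_t)|r_t|,\qquad\sum_t|w_t|\le|r_0|/c_0 .
$$
Hence $r_t\to0$. The parameters converge because the gradients are bounded, by (4). Integrating (4) along the steps gives
$$
f_{\theta_\infty}(x)-f_{\theta_0}(x)=\sqrt n\sum_i\Theta^{(L)}_\infty(x,x_i)\sum_tw_{t,i}+O(n^{-1/3}\log n).
$$
The same identity at the training inputs determines $\sqrt n\sum_tw_t$ up to $O(n^{-1/3}\log n)$, which gives the claim. ∎

### A.3 Existence and Composition of Spikes

**Proof of Proposition 3.** Since $\gamma\in\ell^1$, the system (8) is a continuous polynomial equation on $\ell^\infty$. At $(\epsilon,s)=(0,1)$ it is solved by $z_t=e$ and $\eta_t=\eta_t^0:=(1+\mu_t)/\lambda$. Its linearization in the unknowns is
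$$
(\dot z,\dot\eta)\mapsto\big(e^T\dot z_t,\ \ \mu_t\dot z_{t+1}+(\mathrm{Id}-\eta^0_t\Theta)\dot z_t-\lambda\dot\eta_te\big)_t .
$$
This map is invertible. The first entry determines the component of $\dot z$ along $e$. The component of the second entry along $e$ then determines $\dot\eta$. On $e^\perp$, what remains is a uniformly contracting recursion by (7), which has a unique bounded solution.

The analytic implicit function theorem now applies. By (6), the same $(z,\eta)$ solves the system for $(-\epsilon,\delta_{-1}s)$, which gives the symmetry. ∎

The next lemma combines the maximal-rank argument of Krener [18] with the symmetrization argument of Sussmann [19].

**Lemma 2.** *Let $\mathfrak n$ be a finite-dimensional graded nilpotent Lie algebra, generated by elements $Z_{l,j}$ of degree $j\geq1$. Let $g_l(\tau)=\exp\sum_j\tau^jZ_{l,j}$. Then some product map*
$$
\Psi(\tau_1,\dots,\tau_J)=g_{l_1}(\tau_1)\cdots g_{l_J}(\tau_J)\in\exp\mathfrak n
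$$
*is a submersion at a point $\tau^*$ with nonzero coordinates, at which $\log\Psi(\tau^*)$ has only components of even degree.*

*Proof.* For a product map at a given point, let $\mathfrak h(\Psi)\subset\mathfrak n$ be the image of $d\Psi\,\Psi^{-1}$. Concatenation gives
$$
\mathfrak h(\Psi\Psi')=\mathfrak h(\Psi)+\mathrm{Ad}_\Psi\mathfrak h(\Psi').
$$
Choose $\mathfrak h=\mathfrak h(\Psi)$ of maximal dimension. Then $\mathrm{Ad}_\Psi\mathfrak h(\Psi')\subset\mathfrak h$ for every $\Psi'$. Taking $\Psi'=\Psi$ shows that $\mathrm{Ad}_\Psi\mathfrak h=\mathfrak h$. Therefore $\mathfrak h(\Psi')\subset\mathfrak h$ for every $\Psi'$.

Taking $\Psi'=g_l(\tau)\Psi$ shows that $\mathfrak h$ contains $g_l'(\tau)g_l(\tau)^{-1}$ and is invariant under $\mathrm{Ad}_{g_l(\tau)}$. It is then invariant under the logarithm of this unipotent map for all $\tau$, so it is an ideal. In the quotient by $\mathfrak h$, each $g_l$ has zero derivative and is thus trivial. Hence all $Z_{l,j}$ lie in $\mathfrak h$, and $\mathfrak h=\mathfrak n$. Being a submersion is an open condition, so we may assume that all coordinates of the point are nonzero.

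Now write $\log\Psi(\tau)=Y_{\rm even}+Y_{\rm odd}$, so that $\log\Psi(-\tau)=Y_{\rm even}-Y_{\rm odd}$. The concatenation of $\Psi$ with itself is a submersion at $(\tau,-\tau)$. By the Baker–Campbell–Hausdorff formula, its logarithm there is $2Y_{\rm even}$ plus brackets involving $Y_{\rm odd}$. The lowest odd degree present has therefore increased. Finitely many repetitions remove all odd degrees. ∎

**Proof of Proposition 5.** Choose a basis $B_l=F_{\rm test}(X_{\gamma(l),j_l}(1))$ of $\mathbb R^m$, for $l=1,\dots,m$. Consider the free associative algebra on symbols $Z_{l,j}$ of degree $j$, truncated above degree $k$. Let $\mathfrak n$ be the Lie algebra that the symbols generate.

Define a linear map $\mathcal L$ on this associative algebra as follows. In a word, replace each $Z_{l,j}$ by $X_{\gamma(l),j}$, apply the resulting operator to $F_{\rm test}$, and evaluate at 1. By Proposition 3, conjugation by $\delta_{-1}$ multiplies $X_{\gamma,j}$ by $(-1)^j$. Since $F_{\rm test}$ is odd under $\delta_{-1}$, which fixes 1, the map $\mathcal L$ vanishes on words of even degree.

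Take $\Psi$ and $\tau^*$ from Lemma 2, write $\Psi(\tau^*)=\exp Y$, and set $\gamma^i=\gamma(l_i)$. Taylor's formula gives, uniformly for bounded $\tau$,
$$
F_{\rm test}(s^J)=\mathcal L(\Psi(\epsilon\tau))+O(\epsilon^{k+1}).
$$
For small $v=\sum_lv_lB_l$ and $\epsilon\in[0,1]$, a local section of $\Psi$ provides a continuous $\tau(v,\epsilon)$ near $\tau^*$ with
$$
\Psi(\tau(v,\epsilon))=\exp(Y)\exp\Big(\sum_lv_l\epsilon^{k-j_l}Z_{l,j_l}\Big).
$$
Applying $\delta_\epsilon$ gives
$$
\Psi(\epsilon\tau(v,\epsilon))=\exp(\delta_\epsilon Y)+\epsilon^k\sum_lv_lZ_{l,j_l}+O(\epsilon^{k+1}).
$$
The first term is even, so $\mathcal L$ annihilates it. The second is sent to $\epsilon^kv$. ∎

### A.4 The Rank of the Spikes

We prove Proposition 4 by studying first a single neuron on a single input, then a symmetric training set, and finally general data.

Let $V=\sigma(h)\partial_u+u\sigma'(h)\partial_h$, a vector field on the $(u,h)$-plane. The formal logarithm of the pullback by $\mathrm{id}+\tau V$ is
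$$
\tau V-\tfrac12\tau^2(DV)V+\cdots .
$$
Let $\mathfrak l$ be the Lie algebra generated by its coefficients. Write $\sigma(h)=\sigma_1h+\sigma_dh^d+\cdots$, with $d\ge2$ and $\sigma_d\ne0$. Set $\xi=h+u$ and $\zeta=h-u$. The Hamiltonian field of a polynomial $H$ is $\partial_hH\,\partial_u-\partial_uH\,\partial_h$. The *leading term* of a vector field is its lowest nonzero homogeneous term at the origin.

**Lemma 3.** *For every $l\ge0$, the Hamiltonian fields of $\xi^{d+1}(\xi\zeta)^{l(d-1)}$ and of $(\xi\zeta)^{d+l(d-1)}$ are leading terms of elements of $\mathfrak l$.*

*Proof.* We have $V=\sigma_1A+P+\cdots$, where $A=\xi\partial_\xi-\zeta\partial_\zeta$ and $P$ is homogeneous of degree $d$. Let $M_+=\xi^d\partial_\zeta$ and $M_-=\zeta^d\partial_\xi$. On the line $\zeta=0$,
$$
V\zeta=h\sigma'(h)-\sigma(h)=(d-1)\sigma_dh^d+\cdots,
$$
and on the line $\xi=0$, $V\xi$ is the negative of this expression. So $M_+$ and $M_-$ both occur in $P$.

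With $\mathcal E=\xi\partial_\xi+\zeta\partial_\zeta$, we have $(DV)V=\sigma_1^2\mathcal E+\sigma_1\big((DA)P+(DP)A\big)+\cdots$. The bracket $[V,(DV)V]\in\mathfrak l$ therefore has no terms of degree less than $d$. Its term of degree $d$ is
$$
\sigma_1^2\big([A,(DA)P+(DP)A]+[P,\mathcal E]\big).
$$
This expression acts diagonally on the monomials of $P$. It multiplies each of $M_\pm$ by
$$
\sigma_1^2\big((d+1)(d-1)-(d-1)\big)=\sigma_1^2d(d-1)\ne0 .
$$

On fields of degree $d$, the operator $\mathrm{ad}\,A$ is diagonal, and $M_\pm$ span its eigenspaces for the extreme eigenvalues $\pm(d+1)$. Applying suitable polynomials in $\mathrm{ad}\,V$ to $[V,(DV)V]$ thus gives elements of $\mathfrak l$ with leading terms $M_+$ and $M_-$. Up to nonzero factors, these are the Hamiltonian fields of $\xi^{d+1}$ and $\zeta^{d+1}$.

A nonzero bracket of leading terms is the leading term of the bracket. The Poisson bracket of $\xi^i\zeta^j$ and $\xi^{i'}\zeta^{j'}$ is a fixed nonzero multiple of $(ij'-ji')\xi^{i+i'-1}\zeta^{j+j'-1}$. We first obtain $(\xi\zeta)^d$. Bracketing $\xi^{d+1}$ repeatedly with it gives the first family. Bracketing the first family with $\zeta^{d+1}$ gives the second. ∎

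Let $\mathbf 1=(1,\dots,1)$ and write $\log E(\tau\mathbf 1/N)=\sum_j\tau^jZ_j$. Let $\mathfrak g=\bigoplus_j\mathfrak g_j\subset\mathbb A$ be the graded Lie algebra generated by the $Z_j$. It does not depend on the data. Call the data a *polygon* if some orthogonal map permutes $x_1,\dots,x_N$ cyclically.

**Lemma 4.** *For every $m$ there are a $k$ and a polygon in $\mathcal D$ for which the functions $x\mapsto F_x(Z)$, with $Z\in\mathfrak g$, span a space of dimension at least $m+1$.*

*Proof.*

**1. Reduction to one input.** It suffices to prove the dimension bound for $\beta=0$ and $x_1=\dots=x_N=x_*\ne0$. Indeed, linear independence is witnessed by a determinant of point values, which is continuous in the data. We may then take a small $\beta>0$ and replace $x_*$ by a small regular $N$-gon centered at $x_*$, in a plane orthogonal to $x_*$. Such a plane exists because $n_0\ge3$.

Put $q=\Sigma(x_*,x_*)$, $\Lambda_*=\Lambda(x_*,x_*)$, $h=h(x_*)$ and $u=\sqrt{\Lambda_*}\,a$. The map $T_{\tau\mathbf 1/N}$ acts on $(u,h)$ as $\mathrm{id}+\tau\sqrt{\Lambda_*}\,V$, and it preserves $h(x)-h\Lambda(x,x_*)/\Lambda_*$. So for each $Y=Y_u\partial_u+Y_h\partial_h\in\mathfrak l$, the function
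$$
\psi_Y(x)=\mathbb E\Big[Y_u(u,h)\,\sigma(h(x))+\frac{\Lambda(x,x_*)}{\Lambda_*}\,u\,Y_h(u,h)\,\sigma'(h(x))\Big]
$$
has the form $F_x(Z)$ with $Z\in\mathfrak g$. This holds once $k$ is large enough, depending only on $Y$.

**2. A small input.** Let $x_*=\nu\hat x$ with $|\hat x|=1$, and let $\nu\to0$ with $x$ fixed. Set $m_\ell=\mathbb E\sigma'(Z)$ for $Z\sim\mathcal N(0,\Sigma^{(\ell)}(x,x))$. This number depends on $x$ only through $|x|$, and it is positive by (1).

Expanding $\sigma$ at 0 and integrating by parts gives
$$
\Sigma^{(\ell+1)}(x,x_*)=\sigma_1m_\ell\,\Sigma^{(\ell)}(x,x_*)+O(\nu^2).
$$
The factor multiplying $\Theta_\infty^{(\ell)}(x,x_*)$ in the NTK recursion is $\sigma_1m_\ell+O(\nu)$. Hence $\Theta_\infty^{(\ell)}(x,x_*)=\ell\,\Sigma^{(\ell)}(x,x_*)+O(\nu^2)$. In the same way, $q\sim\sigma_1^{2L-4}\nu^2/n_0$ and $\Lambda_*\sim(L-1)q$. It follows that
$$
\frac{\Sigma(x,x_*)}{\sqrt q}\to\chi,\qquad\frac{\sqrt q\,\Lambda(x,x_*)}{\Lambda_*}\to\chi,\qquad\text{where}\quad\chi=\frac{\hat x^Tx}{\sqrt{n_0}}\prod_{\ell=1}^{L-2}m_\ell .
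$$

Suppose that the leading term of $Y$ is the Hamiltonian field of $H=\xi^i\zeta^j$, and put $p=i+j-1$. All derivatives of $Y$ have polynomial growth, so
$$
q^{-p/2}\psi_Y(x)\to\mathbb E\big[\partial_hH(\bar u,\bar h)\,\sigma(h(x))-\chi\,\bar u\,\partial_uH(\bar u,\bar h)\,\sigma'(h(x))\big]. \tag{9}
$$
Here $(\bar h,h(x))$ is a centered Gaussian pair, $\bar h$ has variance 1 and covariance $\chi$ with $h(x)$, and $\bar u\sim\mathcal N(0,L-1)$ is independent of both.

**3. The limits have distinct degrees.** Restrict $x$ to a sphere centered at the origin. By Gaussian integration by parts, $\mathbb E[\bar h^l\psi(h(x))]$ is a polynomial in $\chi$ of degree at most $l$, whose coefficient of $\chi^l$ is $\mathbb E\psi^{(l)}(h(x))$. Also,
$$
H=h^{p+1}+(i-j)uh^p+\tfrac12\big((i-j)^2-p-1\big)u^2h^{p-1}+\cdots .
$$
So the limit (9) is a polynomial in $\chi$ of degree at most $p$, whose coefficient of $\chi^p$ is
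$$
\big(L(p+1)-(L-1)(i-j)^2\big)\,\mathbb E\sigma^{(p)}(h(x)). \tag{10}
$$
In Lemma 3 we have $i-j\in\{0,d+1\}$, so the first factor is nonzero for large $p$.

If the odd part of $\sigma$ is not a polynomial, use the second family of Lemma 3, for which $p$ is odd. Otherwise the odd part is linear, since it is Lipschitz. Then $d$ is even and the even part is not a polynomial. In that case use the first family, for which $p$ is even.

In both cases $\sigma^{(p+2l)}(0)\ne0$ for some $l\geq 0$. Expanding at zero variance shows that $\mathbb E\sigma^{(p)}(h(x))$ is not identically zero as a function of the variance of $h(x)$. This function is analytic on $(0,\infty)$, so its zeros are isolated. The variance ranges over a nontrivial interval as $|x|$ varies.

We can therefore choose $m+1$ values of $p$ and one sphere on which all the corresponding coefficients (10) are nonzero. The limits (9) are then linearly independent. So are the functions $\psi_Y$, for small $\nu$. ∎

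**Proof of Proposition 4.** Take $k$ and the polygon from Lemma 4. In Steps 1–3 the data are this polygon, and $\kappa$ is any admissible value.

**1. Spikes preserve $\exp\mathfrak g$.** By symmetry, $e=\mathbf 1/\sqrt N$. Cyclic relabeling of the inputs acts on $\mathbb A$ and fixes $\exp\mathfrak g$ pointwise. For $s\in\exp\mathfrak g$, it therefore maps solutions of (8) to solutions. By uniqueness, $z_t=e$. All $w_t$ are then multiples of $\mathbf 1$, so $R_\gamma(\epsilon,s)\in\exp\mathfrak g$. In particular $X_{\gamma,j}(1)\in\mathfrak g$.

**2. The top degree of $X_{\gamma,j}(1)$.** Let
$$
g_\gamma=\prod_tE\big((\gamma_{t+1}-\gamma_t)e/\lambda\big).
$$
The conjugated map $\delta_\nu^{-1}R_\gamma(\nu\epsilon,\delta_\nu s)$ equals $s\prod_tE(-\epsilon\gamma_t\eta_tz_t)$, where $(z,\eta)$ is the solution at $(\nu\epsilon,\delta_\nu s)$. It extends analytically to $\nu=0$, where it is right multiplication by $\delta_\epsilon g_\gamma$.

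Its $j$-th vector field at 1 is $\nu^j\delta_\nu^{-1}X_{\gamma,j}(1)$. As $\nu\to0$, this must converge to $(\log g_\gamma)_j$, the component of degree $j$ of $\log g_\gamma$. Hence
$$
X_{\gamma,j}(1)\in(\log g_\gamma)_j+\mathfrak g_1+\dots+\mathfrak g_{j-1}. \tag{11}
$$

**3. The elements $(\log g_\gamma)_j$ span $\mathfrak g_j$ for $j\ge2$.** Let $\varphi$ be a linear form on $\mathfrak g_j$ that annihilates all of them. The function $\gamma\mapsto\varphi((\log g_\gamma)_j)$ is a continuous polynomial on $\ell^1(\mathbb Z)$. A small finitely supported perturbation of a profile is again a profile. So the polynomial vanishes on all finitely supported perturbations of a profile, and by density on all of $\ell^1$.

Taking $\gamma$ finitely supported, we get $\varphi((\log g)_j)=0$ for every finite product $g=\prod_iE(\tau_i\mathbf 1/N)$ with $\sum_i\tau_i=0$. For $g\in\exp\mathfrak g$, let $\tau(g)Z_1$ be its component of degree one. The polynomial
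$$
g\mapsto\varphi\big((\log[g\,E(-\tau(g)\mathbf 1/N)])_j\big)
$$
then vanishes on all finite products $\prod_iE(\tau_i\mathbf 1/N)$. By Lemma 2 these contain an open subset of $\exp\mathfrak g$, so it vanishes identically. Evaluating at $g=\exp Z$ with $Z\in\mathfrak g_j$ gives $\varphi=0$.

By (11), the $X_{\gamma,j}(1)$ together with $Z_1$ span $\mathfrak g$. By Lemma 4, there are $m$ pairs $(\gamma(l),j_l)$ for which the functions $x\mapsto F_x(X_{\gamma(l),j_l}(1))$ are linearly independent. So at the polygon, the determinant
$$
\det\big(F_{x'_i}(X_{\gamma(l),j_l}(1))\big)_{i,l\le m} \tag{12}
$$
is nonzero for some test inputs.

**4. General data.** Exhaust $\mathcal D$ by countably many connected, relatively compact open sets $U$ that contain the polygon. Fix one $U$ and a rational $\kappa$ that is admissible throughout $U$. Choose the $m$ pairs of Step 3 for this $\kappa$.

By Proposition 3 and Section A.1, the determinant (12) is continuous on $U\times(\mathbb R^{n_0})^m$ and analytic at its regular points. These form a dense connected open set of full measure, since their complement has codimension at least two. The determinant is not identically zero, so it is nonzero almost everywhere. Taking the union of the exceptional sets over $U$ and $\kappa$ concludes the proof. ∎

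### A.5 Control during Training

**Proof of Theorem 1.** Fix data satisfying Proposition 4. Choose an admissible $\kappa$ as in that proposition, so small that
$$
I_0=[(2-2\kappa)/\lambda,\,(2+2\kappa)/\lambda]\subset I .
$$
Take $\gamma^i$, $\tau_i$ and $v_0$ from Proposition 5, and define $\epsilon>0$ by
$$
\epsilon^k=2n^{-1/6}/v_0 .
$$
Then $n^{-1/3}=O(\epsilon^{k+1})$. Enlarge $\mathcal X$ to contain the training and test inputs.

We work on the event of Proposition 1, intersected with
$$
\sqrt n\,|e^Tr_0|\ge1/A_0,\qquad\sqrt n\,|r_0|\le A_0 .
$$
Since $f_0$ converges in law to a nondegenerate Gaussian vector, the limiting probability of this event tends to one as $A_0\to\infty$. It is thus enough to prove the conclusions for each fixed $A_0$ and all large $n$. Constants in the estimates may depend on $A_0$. The bound on the number of steps will not.

Hats denote quantities along the training of the network.

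**1. The target sequence.** Let $\vartheta_1=(1+\vartheta)/2$. Take $T=\lceil C_0\log n\rceil$, with $C_0$ so large that each of our profiles satisfies
$$
\vartheta_1^T+\sum_{|t|\ge T}|\gamma_t|+\sum_{t\ge-T}|\gamma_t|\vartheta_1^{t+T}\le1/n. \tag{13}
$$
For $|v|\le v_0$, we define a finite sequence $(\rho_t)$ as follows.

- It starts at $\rho_0=e^Tr_0$ with a waiting phase of $T$ steps, in which $\rho_{t+1}=-\rho_t$.
- It then runs through the segments $(\epsilon\tau_i(v,\epsilon)\gamma^i_t)_{|t|\le T}$, for $i=1,\dots,J$.
- Before each segment, we insert an alternating geometric sequence that joins the preceding value to the first value of the segment.

The values to be joined have moduli between a fixed negative power of $n$ and 1, and their signs do not depend on $v$. We can therefore choose the length of each connection to be $O(\log n)$, independent of $v$ and of the correct parity, so that all ratios $\mu_t=-\rho_{t+1}/\rho_t$ lie in $[1-\kappa,1+\kappa]$.

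The sequence has length $O(\log n)$, is continuous in $v$, and satisfies $\sum_t|\rho_t|=O(\epsilon)$. The waiting phase and the connections contribute $O(n^{-1/2}\log n)$ to this sum.

**2. The learning rates.** We choose $\hat\eta_t\in I_0$ inductively so that $e^T\hat r_t=\rho_t$. Write $\hat r_t=\rho_t\hat z_t$, and suppose that $|\hat z-e|\le A_0^2$ up to the current step. This holds initially.

The total length of the directions is then $O(\epsilon)$. By (4), the function $\eta\mapsto e^T\hat r_{t+1}/\rho_t$ equals $1-\eta\lambda+O(\epsilon)$ on $I_0$, with derivative $-\lambda+O(\epsilon)$. It takes the value $-\mu_t$ at a unique point $\hat\eta_t=(1+\mu_t)/\lambda+O(\epsilon)$, which is continuous in $v$. By (5),
$$
e^T\hat z_t=1,\qquad-\mu_t\hat z_{t+1}=\hat z_t-\hat\eta_t\hat K_t\hat z_t . \tag{14}
$$
By (7), $|\hat z_{t+1}-e|\le\vartheta|\hat z_t-e|+O(\epsilon)\le A_0^2$. This closes the induction.

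After the last segment, the residual is $O(1/n)$. From then on we use the constant rate $(2-\kappa)/\lambda$. By (4) and (5), the residual decays geometrically, and the remaining directions have total length $O(1/n)$. So the parameters converge, uniformly in $v$, to a limit that fits the training labels and is continuous in $v$.

This gives property 1. Property 3 follows from (4), with $c=1/(7k)$.

**3. The network follows the spikes.** Consider the $i$-th segment, with time indexed by $-T\le t\le T$. Let $s=1+O(\epsilon)$ be the signature at its start. Let $(z_t,\eta_t,w_t,s_t)$ be the solution of (8) that defines $R_{\gamma^i}(\epsilon\tau_i,s)$, and put $K_t=K(s_t,w_t)$. Set
$$
d_t=|\hat z_t-z_t|,\qquad\Delta=\frac1n+\sum_{-T\le t<T}|\hat w_t-w_t| .
$$
Products of factors $E(w_t)$ are Lipschitz on bounded subsets of $\ell^1$. So by (13), the signatures $\hat s_t$ and $s_t$ differ by $O(\Delta)$. Then (3) gives
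$$
|\hat K_t-K_t|\le C(\epsilon^k+\Delta).
$$

Multiplying (8) and (14) by $e^T$ gives $\hat\eta_te^T\hat K_t\hat z_t=\eta_te^TK_tz_t$. Both kernels are $\Theta+O(\epsilon)$, and $e^T\Theta(\hat z_t-z_t)=0$. Hence
$$
|\hat\eta_t-\eta_t|\le C(\epsilon^k+\Delta+\epsilon d_t).
$$
Now subtract (8) from (14), and apply (7) to $\hat z_t-z_t\in e^\perp$. For large $n$ we get
$$
d_{t+1}\le\vartheta_1d_t+C(\epsilon^k+\Delta),\qquad\text{so}\qquad d_t\le C(\vartheta_1^{t+T}+\epsilon^k+\Delta).
$$
Since $|\hat w_t-w_t|\le C\epsilon|\gamma^i_t|(d_t+|\hat\eta_t-\eta_t|)$, summing and using (13) yields
$$
\Delta\le C/n+C\epsilon(\epsilon^k+\Delta).
$$
Thus $\Delta=O(\epsilon^{k+1})$. The signature at the end of the segment is $R_{\gamma^i}(\epsilon\tau_i,s)+O(\epsilon^{k+1})$.

**4. Exact interpolation.** The steps outside the segments change the signature by $O(n^{-1/2}\log n)$, and the maps $R_{\gamma^i}$ are Lipschitz. So the limiting signature is $s^J+O(\epsilon^{k+1})$. By (2) and Proposition 5, the continuous map
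$$
\Phi(v)=n^{-1/2}\epsilon^{-k}\big(f_{\theta_\infty}(x'_j)\big)_{j\le m}
$$
satisfies $|\Phi(v)-v|\le C\epsilon\le v_0/2$ on the ball $|v|\le v_0$.

If $|y'|\le n^{1/3}$, the vector $\bar v=n^{-1/2}\epsilon^{-k}y'$ has norm at most $v_0/2$. The map $v\mapsto v-\Phi(v)+\bar v$ then sends the ball into itself. By Brouwer's theorem it has a fixed point. There $\Phi(v)=\bar v$, which is property 2. ∎

**Proof of Theorem 2.** Take $v=\bar v$, and replace the network by the deterministic system
$$
s_0=1,\quad r_0=\rho_0e,\qquad w_t=-\eta_tr_t,\quad s_{t+1}=s_tE(w_t),\quad r_{t+1}=r_t+K(s_t,w_t)w_t ,
$$
where $\rho_0=n^{-1/2}e^T(f_0-y)$. Steps 1–3 above apply to this system, with no approximation error in the kernel. They produce a schedule $(\eta_t)$ determined by $n$, $y'$ and $\rho_0$. The final signature $s$ satisfies $F_{\rm test}(s)=\epsilon^k\bar v+O(\epsilon^{k+1})$. For values of $\rho_0$ at which this construction is undefined, the rule may be chosen arbitrarily.

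Now train the network with this schedule. Put $z_t=r_t/\rho_t$, $\hat z_t=\hat r_t/\rho_t$ and $d_t=|\hat z_t-z_t|$. As long as the total length of the directions is $O(\epsilon)$, (4) and (7) give
$$
\|\mu_t^{-1}(\mathrm{Id}-\eta_t\hat K_t)\|\le1+C\epsilon .
$$
There are $O(\log n)$ modulated steps, and $\epsilon\log n\to0$. By induction, $|\hat z_t|\le2|\hat z_0|$ throughout these steps, and the total length is indeed $O(\epsilon)$.

During the waiting phase, both kernels are $\Theta+O(n^{-1/3})$ and $\eta_t=2/\lambda+O(n^{-1/3})$. The initial difference $\hat z_0-z_0$ is orthogonal to $e$. By (7) and (13), we get $d_T=O(n^{-1/3}\log n)$.

Let $\Delta$ be the sum of $|\hat w_t-w_t|$ over the modulated steps. For the modulated steps with $t\ge T$, (3) gives
$$
d_{t+1}\le(1+C\epsilon)d_t+C(\epsilon^k+\Delta),\qquad\text{hence}\qquad d_t\le C(\epsilon^k+\Delta)\log n .
$$
It follows that
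$$
\Delta\le Cn^{-1/2}\log n+C\epsilon(\epsilon^k+\Delta)\log n ,
$$
so $\Delta=O(\epsilon^{k+1}\log n)$.

The final phase at constant rate converges as in Step 2, and property 3 follows from (4). By (2), the test predictions differ from $y'$ by
$$
O(\sqrt n\,\epsilon^{k+1}\log n)=O(n^{1/3-1/(6k)}\log n),
$$
which is at most $n^{1/3-c}$ for large $n$. ∎
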